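\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Nc}{\mathcal N}
\newcommand{\rel}{\mathcal R}
\newcommand{\hrel}{\widehat{\mathcal R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\transp}{\mathsf T}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\code}{code}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Size of Vertex-Cover-Based Relaxations for Linear Programs with Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

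\begin{document}
\maketitle

\begin{abstract}
We study the extension complexity of the vertex-cover-based hierarchy of Del Pia, Linderoth, and Zhu for bounded linear programs with complementarity constraints. For every conflict graph, every feasible cover partition, and every round before convergence is guaranteed, we determine the worst case over instances with $m$ inequalities to within a factor of $15$, once $m$ is sufficiently large. The answer is $m$ times an explicit count of branching sequences in the graph. For every partition with $t\ge2$ classes, none of them redundant, we also construct an instance of polynomial size in which round $t$ is a face of the linear programming relaxation, while round $t-1$ needs at least $t!$ inequalities in any extended formulation. On a related instance, approximating round $t-1$ to within $t^{-7}$ in each coordinate needs $2^{\Omega(t\log t)}$ inequalities. The lower bounds remain true if all stable set, clique, and boolean quadric cuts proposed for the hierarchy are added in every round.
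\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the \emph{linear program with complementarity constraints}
\begin{align}
\tag{LPCC}
\begin{split}
\text{maximize}\quad & c_x^\transp x+c_y^\transp y\\
\text{subject to}\quad & (x,y)\in P,\\
& y_i\cdot y_j=0\quad\forall\{i,j\}\in E.
\end{split}
\end{align}
Here $P\subseteq\R^p\times[0,1]^n$ is a nonempty polytope given by $m$ inequalities. This count includes the bounds on $y$, and an equation counts twice. The number $p$ is unrestricted. The simple graph $G=([n],E)$ is the \emph{conflict graph}, and $P^\perp$ is the feasible region.

Del Pia, Linderoth, and Zhu \cite{DLZ} build relaxations of $P^\perp$ from a \emph{feasible cover partition} $\T$. This is a partition of a vertex cover of $G$ into nonempty \emph{classes}, such that all vertices of a class $T$ have the same neighborhood $\delta(T)$. Let $H_T$ be the subspace in which $y$ vanishes on $T$, and let $\bar H_T$ be the one in which $y$ vanishes on $\delta(T)$. One round of their procedure replaces $P$ by
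\[
\rel(P):=\bigcap_{T\in\T}\conv\big((P\cap H_T)\cup(P\cap\bar H_T)\big).
\]
For a 1-regular graph this is the first level of the ERLT of Nguyen et al.\ \cite{NRT}. Theorem~2 of \cite{DLZ} shows that $\rel^t(P)=\conv(P^\perp)$, where $t:=|\T|$. Each round makes $2t$ copies of the previous formulation. We ask how much of this growth could be avoided by a better formulation of the same relaxation.

Let $\tau$ be the least number of classes whose union is a vertex cover. For $1\le k<\tau$ we define an integer $W_k$ by a recursion on induced subgraphs of $G$. Our first result is that, for every $G$, $\T$ and such $k$, and for all sufficiently large $m$,
\begin{equation}
\label{eq:main}
\tfrac13\,mW_k\ \le\ \max_P\ \xc(\rel^k(P))\ \le\ 5\,mW_k .
\end{equation}
Here $\xc$ denotes extension complexity and $P$ ranges over polytopes with at most $m$ inequalities. The number $W_k$ counts \emph{ordered} sequences of disjunctions, and $W_{\tau-1}\ge\tau!$. By contrast, round $\tau$ is the convex hull and always has a formulation of size $2^\tau m$.

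The threshold on $m$ in \eqref{eq:main} depends on the graph and is large. Our second result shows that factorial growth already occurs on small instances. Suppose that $\T$ is \emph{irredundant}, meaning $\tau=t$. This includes the partitions of minimum cardinality, which \cite{DLZ} favors. For $t\ge2$ we give an instance with $O(n+t^2)$ inequalities in which $\conv(P^\perp)$ is a face of $P$, but $\xc(\rel^{t-1}(P))\ge t!$. This applies even to a single SOS1 constraint, where $G$ is complete. Our third result is a bound of $2^{\Omega(t\log t)}$, again for irredundant partitions and instances of polynomial size, that tolerates an error of $t^{-7}$ in every coordinate. All three lower bounds survive the cutting planes of \cite{DLZ}.

The closest earlier work we know is that of Conforti, Di Summa, and Faenza \cite{CDF}. They show that a formulation of polynomial size for a single two-term disjunction, including a lift-and-project disjunction, can need linearly many additional variables, as Balas' formulation \cite{Balas} does. We instead count inequalities, for many disjunctions and many rounds. Exponential lower bounds on extension complexity are known for convex hulls \cite{FMPTW,KW} and their approximations \cite{BFPS}, but no lower bound for the convex hull can exceed $2^\tau m$ in our setting. Cook and Dash \cite{CD} and Goemans and Tun\c{c}el \cite{GT} prove tight lower bounds on the number of rounds of lift-and-project operators \cite{BCC,LS}, rather than on the size of a round.

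We use several known tools. Our hard polygons come from Yarotsky's sawtooth approximation of the parabola \cite{Yar}, which was brought to mathematical programming in \cite{BHH}. Describing a polygon by repeated folding goes back to Ben-Tal and Nemirovski \cite{BN}. Viewing rounds as moves of a game is standard in rank lower bounds \cite{BGHMP}. Our contribution is to make different sequences of disjunctions perform different folds of one polygon, even when they end in the same face of $P$.

Section~\ref{sec:upper} defines $W_k$ and proves the upper bound in \eqref{eq:main}. Section~\ref{sec:lower} proves the lower bound and determines the worst-case cover-partition rank. Section~\ref{sec:small} contains the instances of polynomial size, and Section~\ref{sec:conclusion} states what remains open.

\textit{Notation.}
We write $(t)_k:=t(t-1)\cdots(t-k+1)$, with $(t)_0=1$. The incidence vector of a set $S$ is $\one_S$, and $e_i$ is a unit vector. The \emph{extension complexity} $\xc(X)$ is the least number of inequalities in a linear system, with any number of equations and variables, whose solution set has $X$ as an affine image. A \emph{section} of $X$ is its intersection with an affine subspace. Sections and affine images do not increase $\xc$. For a polytope $Q$ we put $K(Q):=\{0\}\cup\{h\cdot(1,x,y)\mid h>0,\ (x,y)\in Q\}$, and we call the first coordinate $h$. The symbols $H_T$ and $\bar H_T$ keep their meaning in this space.

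\section{A reduced formulation of the hierarchy}
\label{sec:upper}

In this section we remove the redundant parts of the recursive formulation and count what is left. We first specify the relaxations to which our lower bounds apply.

A \emph{splitting} of $w\in K(Q)$ along $T$ is an expression $w=w^0+w^1$ with $w^0\in K(Q)\cap H_T$ and $w^1\in K(Q)\cap\bar H_T$. Thus $w\in K(\rel(Q))$ if and only if $w$ has a splitting along every class. The extended formulation in \cite{DLZ} lists these splittings. Its variables $q_T$ and $v_T$ are the $h$-part and the $y$-part of $w^1$.

\begin{definition}
\label{def:cuts}
A pair $(S,q)$ with $S\subseteq[n]$ and $q\in\{0,1\}^\T$ is \emph{compatible} if $S\cap T=\emptyset$ whenever $q_T=0$, $S\cap\delta(T)=\emptyset$ whenever $q_T=1$, and no edge joins two classes on which $q$ equals $1$.

Let $\hrel(Q)$ be the set of points $(x,y)\in Q$ such that $(1,x,y)$ has splittings along all classes for which $(1,y,(q_T,v_T)_{T\in\T})$ is a convex combination of the vectors $(1,\one_S,(q_T,q_T\one_S)_{T\in\T})$ of compatible pairs. A \emph{$k$-round relaxation} of $P$ is a polytope $X$ with
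\[
\hrel^k(P)\subseteq X\subseteq\rel^k(P).
\]
\end{definition}

Compatible pairs give points of the set $\Sc_\T$ of \cite[Section~3]{DLZ}, and they satisfy the clique inequalities of \cite[Proposition~3]{DLZ}. Hence $\hrel$ enforces all the cuts of that paper, including every inequality derived there from the stable set polytope or the boolean quadric polytope. Both operators are monotone, so $k$ rounds with any choice of these cuts produce a $k$-round relaxation.

\begin{observation}
\label{obs:survive}
If a point of $P$ has $y=\one_S$ for a stable set $S$, then it lies in $\hrel^j(P)$ for every $j$.
\end{observation}

\begin{proof}
In each round, let $q_T=1$ exactly when $S$ meets $T$, and take $w^1=q_Tw$.
\end{proof}

A \emph{state} is a set $U\subseteq[n]$ that contains every class it meets. For each class $T$, the set $\delta(T)$ is a state disjoint from $T$. So if $U$ is a state, then $U\setminus T$ and $U\setminus\delta(T)$ are states. Let $\tau(U)$ be the least number of classes in $U$ that cover the edges of $G[U]$. Then $\tau([n])=\tau$ and $\tau(U\setminus T)\ge\tau(U)-1$.

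A class $T$ is \emph{active} in $U$ if $T\subseteq U$ and $\delta(T)\cap U\ne\emptyset$. An active class $T$ is \emph{pendant to} a class $T'$ if $\delta(T)\cap U=T'$. In that case $T\subseteq\delta(T')\cap U$. So $T'$ is active, and if $T'$ is pendant at all, it is pendant to $T$.

\begin{definition}
The set $\B(U)$ consists of all active classes that are not pendant, and one class from each pair of mutually pendant classes. For $j\ge1$, put $W_j(U):=0$ if $\tau(U)\le j$. Otherwise put
\[
W_1(U):=|\B(U)|,\qquad
W_j(U):=\sum_{T\in\B(U)}\big(W_{j-1}(U\setminus T)+W_{j-1}(U\setminus\delta(T))\big)\quad(j\ge2).
\]
Finally, let $W_k:=W_k([n])$.
\end{definition}

Two mutually pendant classes lead to the same two states, so the choice between them does not affect $W_k$.

\begin{lemma}
\label{lem:classes}
For every state $U$ the following hold.
\begin{enumerate}
\item[(a)] Every active class outside $\B(U)$ is pendant to a class in $\B(U)$.
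\item[(b)] If $T,T'\in\B(U)$ are distinct, then $T$ is active in $U\setminus T'$.
\item[(c)] If $\tau(U)>j\ge1$, then $W_j(U)\ge(\tau(U))_j\ge(j+1)!$.
\end{enumerate}
\end{lemma}

\begin{proof}
An active class $T\notin\B(U)$ is pendant to some $T'$. Either $T'$ is not pendant, or it is the member of the pair $\{T,T'\}$ that was chosen. This proves (a).

If (b) fails, the nonempty state $\delta(T)\cap U$ is contained in $T'$ and hence equals $T'$. Since $T\in\B(U)$, the two classes are mutually pendant, and they cannot both be in $\B(U)$.

Every edge of $G[U]$ has an end in an active class. By (a) it has an end in a class of $\B(U)$, so $|\B(U)|\ge\tau(U)$. Now (c) follows by induction from the terms $W_{j-1}(U\setminus T)$.
\end{proof}

After branching on $T$, the class $T$ is never active again. Therefore
\[
(\tau)_k\le W_k\le2^{k-1}(t)_k\qquad(1\le k<\tau).
\]
The complete graph on $t+1$ vertices with $t$ singleton classes has $W_k=(t)_k$. A 1-regular graph with $t$ edges and one class per edge has $W_k=2^{k-1}(t)_k$.

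\begin{proposition}
\label{prop:upper}
If $1\le k<\tau$, then $\xc(\rel^k(P))\le5mW_k$. Moreover $\rel^\tau(P)=\conv(P^\perp)$, and this polytope has extension complexity at most $2^\tau m$.
\end{proposition}

\begin{proof}
Let $C_j(U)$ be the cone of vectors in $K(\rel^j(P))$ whose $y$-part vanishes outside $U$. Each $C_0(U)$ is described by the $m$ homogenized inequalities of $P$ and some equations. Since $y\ge0$,
\begin{equation}
\label{eq:rec}
C_j(U)=\bigcap_{T\in\T}\big(C_{j-1}(U\setminus T)+C_{j-1}(U\setminus\delta(T))\big).
\end{equation}

Suppose that $\tau(U)\le j$. Splitting successively along $\tau(U)$ classes that cover $G[U]$ shows that $C_j(U)$ lies in a sum of at most $2^j$ cones $C_0(S)$, with $S\subseteq U$ stable. The vectors of these cones satisfy every disjunction, so the sum equals $C_j(U)$. The extension complexity of a sum or an intersection is at most the sum of the extension complexities. Hence $\xc(C_j(U))\le2^jm$. The case $U=[n]$, $j=\tau$ gives the second assertion.

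Now suppose that $\tau(U)>j\ge1$. The term of an inactive class in \eqref{eq:rec} is $C_{j-1}(U)$, which contains all other terms. If $T$ is pendant to $T'$, then $U\setminus\delta(T)=U\setminus T'$ and $U\setminus T\supseteq U\setminus\delta(T')$, so the term of $T$ contains that of $T'$. By Lemma~\ref{lem:classes}(a), we may restrict \eqref{eq:rec} to $T\in\B(U)$.

We claim that $\xc(C_j(U))\le c_jmW_j(U)$ whenever $\tau(U)>j$, where $c_1=2$ and $c_{j+1}=c_j+2^j/(j+1)!$. The case $j=1$ is immediate. Let $\tau(U)>j+1$ and $T\in\B(U)$. The inductive bound applies to $C_j(U\setminus T)$. Either it also applies to $C_j(U\setminus\delta(T))$, or by Lemma~\ref{lem:classes}(c)
\[
\xc(C_j(U\setminus\delta(T)))\le2^jm\le\frac{2^j}{(j+1)!}\,mW_j(U\setminus T).
\]
Summing over $T$ proves the claim. Finally, $c_j\le(e^2+1)/2<5$.
\end{proof}

\section{A matching lower bound for every conflict graph}
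\label{sec:lower}

In this section we show that Proposition~\ref{prop:upper} is optimal up to a constant factor. We cut the description of one polygon into $W_k$ identical pieces, and build an instance in which each branching sequence enforces one piece.

\subsection{Polygons from chains}

For $\alpha\in[0,1]$, let $\varphi(\alpha):=\min\{2\alpha,2-2\alpha\}$, and let $\varphi^j$ be its $j$-th iterate. Define
\[
g_L(\alpha):=\sum_{j=1}^L4^{-j}\varphi^j(\alpha),\qquad
\Pi_L:=\{(\alpha,\beta)\mid0\le\alpha\le1,\ 0\le\beta\le g_L(\alpha)\}.
\]
We recall the computation from \cite{Yar}. The function $\psi(\alpha):=\alpha(1-\alpha)$ satisfies $4\psi=\varphi+\psi\circ\varphi$, so $\psi-g_L=4^{-L}\psi\circ\varphi^L$. Thus $g_L$ agrees with $\psi$ at the multiples of $2^{-L}$, and it is affine between them. In particular, $g_L$ has values in $[0,1/4]$ and slopes in $[-1,1]$, and $\Pi_L$ is a polygon with $2^L+1$ vertices for $L\ge1$.

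Distinct vertices of a polytope have distinct faces as preimages in an extension, and a system with $r$ inequalities has at most $2^r$ nonempty faces. This is Goemans' bound \cite{Goe}, and it gives
\begin{equation}
\label{eq:goemans}
\xc(\Pi_L)\ge L.
\end{equation}

Fix $\ell\ge1$. Consider the following $2\ell+1$ inequalities in the variables $z=(\alpha_0,\beta,\alpha_\ell,\beta')$ and $\alpha=(\alpha_1,\dots,\alpha_{\ell-1})$:
\begin{equation}
\label{eq:link}
\alpha_j\le2\alpha_{j-1},\quad\alpha_j\le2-2\alpha_{j-1}\quad\forall j\in[\ell],\qquad
\beta\le\sum_{j=1}^\ell4^{-j}\alpha_j+4^{-\ell}\beta'.
\end{equation}

\begin{definition}
A pair $(b,b')$ of points of $[0,1]^2$ is a \emph{link} if \eqref{eq:link} has a solution with $z=(b,b')$. A \emph{chain of length $N$} is a sequence $b_0,\dots,b_N$ such that every $(b_{i-1},b_i)$ is a link and the second coordinate of $b_N$ is zero.
\end{definition}

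In such a solution all $\alpha_j$ lie in $[0,1]$, because $\alpha_j\ge0$ implies $0\le\alpha_{j-1}\le1$.

\begin{lemma}
\label{lem:chain}
The set of initial points $b_0$ of chains of length $N$ is $\Pi_{\ell N}$.
\end{lemma}

\begin{proof}
Let $L=\ell N$. Concatenating the links of a chain gives $\alpha_0,\dots,\alpha_L\in[0,1]$ with $\alpha_j\le\varphi(\alpha_{j-1})$, where $b_0=(\alpha_0,\beta)$ and $\beta\le\sum_{j=1}^L4^{-j}\alpha_j$. The function $\alpha\mapsto\alpha+g_{L-1}(\alpha)$ is nondecreasing. So induction on the length of the sequence gives
\[
\sum_{j=1}^L4^{-j}\alpha_j\le\frac{\alpha_1+g_{L-1}(\alpha_1)}4\le\frac{\varphi(\alpha_0)+g_{L-1}(\varphi(\alpha_0))}4=g_L(\alpha_0).
\]
Conversely, given $b_0=(\alpha_0,\beta)\in\Pi_L$, take $\alpha_j=\varphi^j(\alpha_0)$ and $b_i=(\alpha_{i\ell},g_{L-i\ell}(\alpha_{i\ell}))$ for $i\in[N]$.
\end{proof}

\subsection{The branching tree}

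Fix $1\le k<\tau$ and write $W=W_k$. We construct a rooted tree whose nodes are \emph{open} or \emph{terminal}. Every node $\nu$ carries a family $\Sc_\nu$ of stable sets of $G$. An open node also has a \emph{height} $j$ and a state $U_\nu$ with $\tau(U_\nu)>j$.

The root $\rho$ is open, has height $k$ and state $[n]$, and carries all stable sets. An open node $\nu$ of height $j\ge1$ has one \emph{group} of children for each $T\in\B(U_\nu)$, formed as follows.
\begin{itemize}
\item The \emph{left} child is open, has height $j-1$ and state $U_\nu\setminus T$, and carries the sets of $\Sc_\nu$ that miss $T$.
\item If $\tau(U_\nu\setminus\delta(T))>j-1$, there is one \emph{right} child. It is open, has height $j-1$ and state $U_\nu\setminus\delta(T)$, and carries the sets of $\Sc_\nu$ that meet $T$.
\item Otherwise, for each $S\in\Sc_\nu$ that meets $T$, there is a terminal \emph{right} child that carries $\{S\}$.
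\end{itemize}
The leaves are the terminal nodes and the open nodes of height $0$. By the recursion for $W_k$, there are exactly $W$ left leaves. We regard each node as a descendant of itself.

Let $\nu$ be open, and consider the classes at which the path from $\rho$ to $\nu$ took a right child. By induction, these classes lie in $U_\nu$ and have no neighbors in $U_\nu$, and $\Sc_\nu$ consists of the stable subsets of $U_\nu$ that meet each of them. Hence the union of $\Sc_\nu$ is $U_\nu$. In particular, all families are nonempty and every group has a right child. Put
\[
h_\nu:=|\Sc_\nu|,\qquad y_\nu:=\sum_{S\in\Sc_\nu}\one_S .
\]
For open $\nu$, the support of $y_\nu$ is exactly $U_\nu$.

Call a function on the nodes \emph{additive} if its sum over every group equals its value at the parent. Both $h_\nu$ and $y_\nu$ are additive. Let $I$ consist of the root and all right children, and let $\nu\mapsto a_\nu\in\R^I$ be the unique additive function with $a_\nu=e_\nu$ for $\nu\in I$. An additive function is determined by its values on $I$, so every additive function is a linear function of $a_\nu$. We may therefore regard $h$ and $y$ as linear functions on $\R^I$, and $H_T,\bar H_T$ as subspaces of $\R^I$.

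A \emph{selection} chooses one child from every group. It \emph{reaches} $\nu$ if all non-root nodes on the path from $\rho$ to $\nu$ are chosen. The indicator of being reached is additive, so it defines a linear functional on $\R^I$. We write $\chi_c$ for the functional of the selection that follows the path to the node $c$ and chooses the left child in all other groups.

\begin{lemma}
\label{lem:select}
\begin{enumerate}
\item[(a)] Let $C$ be $\{\rho\}$ or a proper subset of a group. Every expression of $\sum_{c\in C}a_c$ as a nonnegative combination of the vectors $a_\nu$ uses only descendants of nodes in $C$.
\item[(b)] Let $c\ne c'$ belong to a group whose parent has height $j+1$. Then $\chi_c-\chi_{c'}$ equals $1$ at $a_c$ and $-1$ at $a_{c'}$. It vanishes at $a_\nu$ for every other node $\nu$ that is terminal or has height at least $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\nu$ is not a descendant of a node in $C$, then some selection reaches $\nu$ and chooses no node of $C$. Applying its functional proves (a). The two selections in (b) differ only in the given group. A node reached by just one of them is $c$, or $c'$, or an open node of height less than $j$.
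\end{proof}

Let $\Nc_j$ consist of the open nodes of height $j$ and all terminal nodes. Let $A_j$ be the cone generated by $\{a_\nu\mid\nu\in\Nc_j\}$. The next lemma shows that these cones admit only the intended splittings.

\begin{lemma}
\label{lem:rigid}
Let $0\le j<k$.
\begin{enumerate}
\item[(a)] If $a\in(A_j\cap H_T)+(A_j\cap\bar H_T)$ for every $T\in\T$, then $a\in A_{j+1}$.
\item[(b)] Let $\nu$ be open of height $j+1$, let $T\in\B(U_\nu)$, and let $c$ be the left child in the group of $T$. If $a_\nu=a^0+a^1$ with $a^0\in A_j\cap H_T$ and $a^1\in A_j\cap\bar H_T$, then $a^0=a_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
All representations in this proof are nonnegative combinations of the vectors $a_\mu$. If $\mu$ is open and $T$ is active in $U_\mu$, then $y_\mu$ is nonzero both on $T$ and on $\delta(T)$. So a representation of a vector of $H_T$ or $\bar H_T$ cannot use $\mu$.

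(a) Represent $a$ over $\Nc_j$. In every group whose parent has height $j+1$, subtract the smallest coefficient from all members and give it to the parent. This yields a representation over $\Nc_j\cup\Nc_{j+1}$ in which each such group has a member with coefficient zero.

Suppose that an open node $c$ of height $j$ still has a positive coefficient, and let $c'$ be a member of its group with coefficient zero. By Lemma~\ref{lem:select}(b), $(\chi_c-\chi_{c'})(a)>0$, and hence every representation of $a$ over $\Nc_j$ uses $c$. But some class $T$ is active in $U_c$, because $\tau(U_c)>0$. The hypothesis for $T$ gives a representation that does not use $c$, a contradiction. Thus $a\in A_{j+1}$.

(b) Represent $a^0$ and $a^1$ over $\Nc_j$ and add the representations. By Lemma~\ref{lem:select}(a), only descendants of $\nu$ are used. By Lemma~\ref{lem:select}(b), the coefficients are constant on each group of children of $\nu$. For the group of a class $T'\ne T$ this constant is zero, since $T$ is active at its left child by Lemma~\ref{lem:classes}(b).

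Among the descendants of $\nu$ in $\Nc_j$, the selection of $\chi_\nu$ reaches only the left children of $\nu$. So the constant on the group of $T$ is $\chi_\nu(a_\nu)=1$. This group already sums to $a_\nu$, and every $h_\mu$ is positive, so all remaining coefficients vanish. Finally, $y_c$ is nonzero on $\delta(T)$, while the $y$-vectors of the right children are nonzero on $T$. Hence $c$ occurs only in $a^0$, and the right children occur only in $a^1$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}
\label{thm:general}
Let $\T$ be a feasible cover partition of a graph $G$, and let $1\le k<\tau$. There is a number $m_0=m_0(G,\T,k)$ such that, for every $m\ge m_0$, some polytope $P$ with at most $m$ inequalities satisfies $\xc(X)\ge mW_k/3$ for all of its $k$-round relaxations $X$.
\end{theorem}

\begin{proof}
Number the left leaves $1,\dots,W$, and let $\ell=\lceil m/3\rceil$. The variables $x$ are a vector $a\in\R^I$, a matrix $F\in\R^{I\times2(W+1)}$, a scalar $s$, and the variables $z,\alpha$ of \eqref{eq:link}. Let $K_0$ be the cone generated by the vectors
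\[
(h,y,a,F,s,z)=(h_c,\ y_c,\ a_c,\ a_cb^\transp,\ s,\ z),
\]
where $c$ is a leaf, $b=(b_0,\dots,b_W)\in[0,1]^{2(W+1)}$, and
\begin{align*}
(s,z)&=(0,\ h_c\cdot(b_{i-1},b_i))&&\text{if $c$ is the $i$-th left leaf},\\
(s,z)&\in[0,h_\rho]\times[-h_\rho,h_\rho]^4&&\text{if $c$ is any other leaf}.
\end{align*}
This cone is polyhedral and does not depend on $\ell$. Define $P$ by the conditions $(1,y,a,F,s,z)\in K_0$ and $0\le y\le\one_{[n]}$, together with the inequalities \eqref{eq:link} with $5s$ added to every right-hand side.

The last inequalities imply $\alpha_j\le1+5s$ and $\alpha_{j-1}\ge(\alpha_j-5s)/2$, so $P$ is bounded. It has $2\ell+m_1$ inequalities, where $m_1$ does not depend on $\ell$. This is at most $m$ for large $m$.

For $b\in\R^{2(W+1)}$, say that a vector is of \emph{type $(\nu,b)$} if it has $a=a_\nu$ and $F=a_\nu b^\transp$. We prove two claims.

\medskip
\noindent\emph{Claim 1. If $K(\rel^k(P))$ contains a vector of type $(\rho,b)$, then every $(b_{i-1},b_i)$ is a link.}

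By Lemma~\ref{lem:rigid}(a) and induction, the $a$-part of every vector in $K(\rel^j(P))$ lies in $A_j$, for $0\le j\le k$. Let $\nu$ be open of height $j+1$, and let $w\in K(\rel^{j+1}(P))$ be of type $(\nu,b)$. For $T\in\B(U_\nu)$, take a splitting $w=w^0+w^1$ in $K(\rel^j(P))$. By Lemma~\ref{lem:rigid}(b), $a^0=a_c$ for the left child $c$ in the group of $T$. Hence $a^1$ is the sum of the vectors of the right children in that group.

Let $V^0$ be the span of the vectors $a_\mu$ over the descendants $\mu$ of $c$. Let $V^1$ be the corresponding span over the descendants of these right children. Express $w^0$ and $w^1$, without their $\alpha$-parts, by generators of $K_0$. Lemma~\ref{lem:select}(a) shows that the columns of $F^0-a^0b^\transp$ lie in $V^0$ and those of $F^1-a^1b^\transp$ lie in $V^1$. The two matrices sum to zero.

The space $V^1$ is spanned by unit vectors indexed by descendants of the right children. The space $V^0$ is spanned by $a_c$ and by unit vectors indexed by descendants of $c$. Moreover, $a_c$ has entry $1$ at the nearest ancestor of $c$ in $I$, which belongs to neither index set. Hence $V^0\cap V^1=\{0\}$, and both matrices vanish. So every open child $\mu$ of $\nu$ has a vector of type $(\mu,b)$ in $K(\rel^j(P))$.

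Descending the tree, we obtain a vector of type $(c,b)$ in $K(P)$ for the $i$-th left leaf $c$. By Lemma~\ref{lem:select}(a), its part in $K_0$ is a convex combination of generators belonging to $c$. Therefore $b\in[0,1]^{2(W+1)}$, $s=0$, $h=h_c$, and $z=h_c\cdot(b_{i-1},b_i)$. Dividing by $h_c$ gives a solution of \eqref{eq:link}, which proves the claim.

\medskip
\noindent\emph{Claim 2. If $b$ is a chain of length $W$, then $K(\hrel^k(P))$ contains a vector of type $(\rho,b)$.}

For each node $\nu$ let $w_\nu$ have $(h,y,a,F)=(h_\nu,y_\nu,a_\nu,a_\nu b^\transp)$. Let its remaining coordinates be $(s,z,\alpha)=(h_\nu,0,0)$, except in the groups that contain a left leaf. Consider such a group, with parent $\nu$ and with the $i$-th left leaf $c$. Let $(z^i,\alpha^i)$ solve \eqref{eq:link} with $z^i=(b_{i-1},b_i)$. Give $c$ the values $(0,h_cz^i,h_c\alpha^i)$, give one right child the values $(h_\nu,-h_cz^i,-h_c\alpha^i)$, and give the other right children zeros. Then $\nu\mapsto w_\nu$ is additive.

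The vectors of all leaves lie in $K(P)$. This is clear for left leaves and for leaves with $(z,\alpha)=0$. For the remaining leaves, $h$ and all entries of $z$ and $\alpha$ have absolute value at most $s$. This suffices, because in each inequality of \eqref{eq:link} the absolute values of the coefficients and the constant sum to at most $5$. By Observation~\ref{obs:survive}, the vectors of terminal nodes lie in every $K(\hrel^j(P))$.

We show by induction that $w_\nu\in K(\hrel^j(P))$ for open $\nu$ of height $j$. Let $j\ge1$. The vectors of all children of $\nu$ lie in $K(\hrel^{j-1}(P))$, and so does $w_\nu$ by additivity. For each class $T$, choose $w^1$ and numbers $q_T(S)$, $S\in\Sc_\nu$, as follows, and put $w^0=w_\nu-w^1$.
\begin{itemize}
\item If $T\not\subseteq U_\nu$, let $w^1=0$ and $q_T(S)=0$.
\item If $T\subseteq U_\nu$ is inactive, let $w^1=w_\nu$ and $q_T(S)=1$.
\item If $T\in\B(U_\nu)$, let $w^1$ be the sum over the right children in its group, and let $q_T(S)=1$ exactly when $S$ meets $T$.
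\item Otherwise $T$ is pendant to some $T'\in\B(U_\nu)$. Let $w^1$ be the vector of the left child in the group of $T'$, and let $q_T(S)=1-q_{T'}(S)$.
\end{itemize}
In each case $S$ misses $T$ if $q_T(S)=0$, and $S$ misses $\delta(T)$ if $q_T(S)=1$. The $(h,y)$-part of $w^1$ is $\sum_Sq_T(S)(1,\one_S)$. So we have defined splittings in $K(\hrel^{j-1}(P))$.

It remains to check that no two adjacent classes both have value $1$ in $q(S)$. Such classes would both be active. They cannot both be in $\B(U_\nu)$, because $S$ is stable and adjacent classes are completely joined. If one is outside $\B(U_\nu)$, it is pendant to the other and has the opposite value. Hence every $(S,q(S))$ is compatible, which proves the claim.

\medskip
Now let $X$ be a $k$-round relaxation. Take the section of $h_\rho X$ formed by the points of type $(\rho,b)$, for any $b$ whose last coordinate is zero, and map it to $b_0$. By the two claims and Lemma~\ref{lem:chain}, the image is $\Pi_{\ell W}$. By \eqref{eq:goemans}, $\xc(X)\ge\ell W\ge mW/3$.
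\end{proof}

Together with Proposition~\ref{prop:upper}, this proves \eqref{eq:main}. The instance may have $P^\perp=\emptyset$. To make it feasible, replace $P$ by a pyramid over $P$ whose apex has $y=0$. This costs $O(n)$ inequalities and preserves the bound, since splittings of a point in a face stay in that face.

The same instance sharpens the bound $|\T|$ on the cover-partition rank from \cite[Corollary~1]{DLZ}.

\begin{corollary}
If $\tau\ge2$, then the largest number of rounds needed to reach $\conv(P^\perp)$, over all polytopes $P$, is exactly $\tau$. This holds with or without the cuts of \cite{DLZ}.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bound. Take the instance of Theorem~\ref{thm:general} with $k=\tau-1$. A point of $P^\perp$ can use only generators of terminal nodes, and $\chi_\rho$ vanishes on these. By Claim~2, $\chi_\rho$ is positive at some point of $\hrel^{\tau-1}(P)$.
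\end{proof}

\section{Instances of polynomial size}
\label{sec:small}

The cone $K_0$ contains a copy of the whole branching tree. In this section we obtain factorial bounds without it, by making a few variables record the order of the disjunctions.

Throughout, $\T=\{T_1,\dots,T_t\}$ is irredundant and $1\le k<t$. Let $Z$ be the stable set of vertices outside the cover. Each $T_i$ is stable and covers an edge that no other class covers, so it has a neighbor in $Z$.

\subsection{Recording the order of the disjunctions}

We use variables $\lambda_0\in\R$ and $\lambda\in\R^t$, vectors $r^0,\dots,r^t$ called \emph{registers}, and one more vector $u$. A \emph{test} is a finite system of linear inequalities in $(\lambda,r,u)$. We write each of them as $f(1,\lambda,r,u)\le0$ with $f$ a linear form, and let $M$ bound the sum of the absolute values of the coefficients of every $f$. The \emph{instance of the test} is the polytope $P$, with $x=(\lambda_0,\lambda,r,u)$, defined by
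\begin{equation}
\label{eq:instance}
\begin{gathered}
\lambda_0,\dots,\lambda_t\ge0,\qquad\sum_{i=0}^t\lambda_i=1,\qquad y=\lambda_0\one_Z+\sum_{i=1}^t\lambda_i\one_{T_i},\\
\|r^0\|_\infty\le\lambda_0,\qquad\|r^i\|_\infty\le\lambda_0+\lambda_i\quad\forall i\in[t],\qquad\|u\|_\infty\le1,\\
s:=\sum_{i=1}^t\lambda_i-(t-k)\lambda_0\ge0,\qquad f(\lambda_0,\lambda,r,u)\le Ms\quad\forall f.
\end{gathered}
\end{equation}

\begin{definition}
An \emph{order} is a sequence $\pi=(i_1,\dots,i_k)$ of distinct elements of $[t]$. Let $\lambda^\pi$ be the incidence vector of the elements that it omits. A \emph{strategy} assigns values $r(\pi),u(\pi)$ to every order, so that $r^0$ does not depend on $\pi$ and $r^{i_d}(\pi)$ depends only on $(i_1,\dots,i_d)$. It \emph{passes with error $\varepsilon$} if $f(1,\lambda^\pi,r(\pi),u(\pi))\le\varepsilon$ for all $f$ and $\pi$. It is \emph{standard} if all its entries lie in $[-1,1]$ and the registers of omitted elements are zero.
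\end{definition}

\begin{proposition}
\label{prop:game}
Let $P$ be the instance of a test.
\begin{enumerate}
\item[(a)] $\conv(P^\perp)$ is the face $\lambda_0=0$ of $P$.
\item[(b)] If a standard strategy passes with error $0$, then $K(\hrel^k(P))$ contains a vector with $\lambda_0=\dots=\lambda_t=1$ and with the register $r^0$ of the strategy.
\item[(c)] Let $\eta\ge0$. If $K(\rel^k(P))$ contains a vector with $\lambda_0=1$ and $\lambda_i\le1+\eta$ for all $i$, then some strategy with the same register $r^0$ passes with error $2M(t-k)\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $\lambda_0>0$, then $s\ge0$ gives $\lambda_i>0$ for some $i\in[t]$, and an edge between $T_i$ and $Z$ is violated. On the face $\lambda_0=0$ we have $s=1$ and all coordinates lie in $[-1,1]$, so the inequalities $f\le Ms$ are redundant. For a point of this face and each $i$ with $\lambda_i>0$, form the point with $\lambda=e_i$, with $i$-th register $r^i/\lambda_i$, with all other registers zero, and with the same $u$. These points lie in $P^\perp$, and their combination with weights $\lambda_i$ is the given point.

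(b) For a prefix $\sigma$ of an order, define $w_\sigma$ as follows. Let $\lambda_0=1$, let $\lambda_i=0$ for $i\in\sigma$, and let $\lambda_i=1$ otherwise. This determines $h$ and $y$. Let $r^0$ and the registers of elements of $\sigma$ follow the strategy, and let the other registers be zero. Let $u$ follow the strategy if $|\sigma|=k$, and let it be zero otherwise.

If $|\sigma|=k$, then $w_\sigma\in K(P)$. If $|\sigma|<k$ and $i\notin\sigma$, then $w_\sigma-w_{(\sigma,i)}$ has $\lambda_0=0$ and $\lambda=e_i$. Its registers other than $r^i$ vanish, and its entries lie in $[-1,1]$. So it represents a point of $P$ with $y=\one_{T_i}$, and by Observation~\ref{obs:survive} it lies in every $K(\hrel^j(P))$.

We deduce that $w_\sigma\in K(\hrel^{k-|\sigma|}(P))$ by downward induction on $|\sigma|$. Along $T_i$ with $i\notin\sigma$, use the splitting with $w^0=w_{(\sigma,i)}$. This also shows $w_\sigma\in K(\hrel^{k-|\sigma|-1}(P))$, so for $i\in\sigma$ we may take $w^0=w_\sigma$. The resulting vector $(h,y,(q_T,v_T)_T)$ is the sum of the vectors of the compatible pairs $(Z,0)$ and $(T_i,e_i)$, $i\notin\sigma$. The empty prefix gives (b).

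(c) Start from the given vector $w_\emptyset$. For $|\sigma|<k$ and $i\notin\sigma$, split $w_\sigma\in K(\rel^{k-|\sigma|}(P))$ along $T_i$ in $K(\rel^{k-|\sigma|-1}(P))$, and put $w_{(\sigma,i)}=w^0$. The part $w^1$ has $\lambda_0=0$, since $T_i$ has a neighbor in $Z$. So $\lambda_0$ stays $1$, no $\lambda_j$ increases, and $\lambda_i$ becomes zero. For $j\in\sigma$, the part $w^1$ also has $\lambda_j=0$. By \eqref{eq:instance}, its registers $r^0$ and $r^j$, $j\in\sigma$, vanish. Hence the vectors $w_\pi$ define a strategy.

In $w_\pi$, the $t-k$ omitted coordinates of $\lambda$ are at most $1+\eta$ and sum to at least $t-k$. Thus $s\le(t-k)\eta$ and $\|\lambda-\lambda^\pi\|_\infty\le(t-k)\eta$. Together with $f\le Ms$, this gives the stated error.
\end{proof}

From now on, each register $r^i$ with $i\in[t]$ contains a vector $o^i\in\R^t$, and the test includes
\begin{equation}
\label{eq:order}
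0\le o^i_j\le1-\lambda_j,\qquad o^i_i=1-\lambda_i,\qquad o^i_j+o^j_i\ge1-\lambda_i-\lambda_j\qquad\forall i\ne j\in[t].
\end{equation}
The \emph{true value} of $o^i_j$ for $\pi$ is $1$ if both $i$ and $j$ occur in $\pi$ and $j$ is not later than $i$. Otherwise it is $0$. The true values satisfy \eqref{eq:order} and are allowed in a standard strategy. They are also forced.

\begin{lemma}
\label{lem:order}
If a strategy passes \eqref{eq:order} with error $\varepsilon$, then for every order $\pi$ and every $i\in\pi$, each entry of $o^i(\pi)$ is within $2\varepsilon$ of its true value.
\end{lemma}

\begin{proof}
Suppose that $j$ comes after $i$ or is omitted. Since $k<t$, some order agrees with $\pi$ up to $i$ and omits $j$. It has the same $o^i$, so $|o^i_j|\le\varepsilon$. If $j$ comes before $i$, the first case gives $o^j_i\le\varepsilon$, and hence $1-2\varepsilon\le o^i_j\le1+\varepsilon$. The case $j=i$ is immediate.
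\end{proof}

\subsection{Exact formulations}

\begin{theorem}
\label{thm:small}
There is an absolute constant $c_0$ with the following property. Let $\T$ be an irredundant feasible cover partition of $G$ with $t$ classes, let $1\le k<t$, and let $m\ge c_0(n+t^2)$. Then there is a polytope $P$, with at most $m$ inequalities and encoding length polynomial in $m$, such that $\conv(P^\perp)$ is a nonempty face of $P$ and every $k$-round relaxation $X$ satisfies
\[
\xc(X)\ge m\,(t)_k/5 .
\]
\end{theorem}

\begin{proof}
Let $\ell=\lceil m/5\rceil$. For $i=0,\dots,t$, the register $r^i$ contains points $b^i_0,\dots,b^i_t\in\R^2$, and $u=(z,\alpha)$. For $j\in[t]$ abbreviate $\pos_j:=\sum_{i=1}^to^j_i$ and $o^j_0:=1-\lambda_j$, and let $\pos_0:=0$. The test consists of \eqref{eq:link}, \eqref{eq:order}, the bounds $b^i_j\in[0,1]^2$, and
\begin{align}
\|b^i_j-b^i_{j-1}\|_\infty&\le1-o^i_j,\label{eq:skip}\\
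\|(b^j_0,b^j_t)-(b^i_{j-1},b^i_j)\|_\infty&\le\pos_j-\pos_i-1+(t+1)(1-o^j_i),\label{eq:pass}\\
\|z-(b^j_0,b^j_t)\|_\infty&\le k-\pos_j.\label{eq:last}
\end{align}
Here $j\in[t]$. In \eqref{eq:skip} we take $i\in[t]$, and in \eqref{eq:pass} we take $i\in\{0,\dots,t\}\setminus\{j\}$. The instance $P$ has $4\ell+O(n+t^2)$ inequalities, which is at most $m$ for a suitable $c_0$. Proposition~\ref{prop:game}(a) describes its convex hull.

For the true values of $o$, the right-hand sides of \eqref{eq:skip}--\eqref{eq:last} are nonnegative integers. That of \eqref{eq:pass} is zero exactly when $j$ immediately follows $i$ in the sequence $(0,\pi)$. That of \eqref{eq:last} is zero exactly when $j$ is the last element of $\pi$. An inequality with a positive right-hand side holds for any points in $[0,1]^2$.

First, suppose that a strategy passes with error $0$. By Lemma~\ref{lem:order}, the vectors $o^i$ with $i\in\pi$ have their true values. Let $\sigma$ be a prefix of length $d$ with last element $i$, where $i=0$ if $d=0$. We claim that $b^i_0$ is joined to $b^i_t$ by $(t-d)_{k-d}$ consecutive links.

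For $d=k$ this follows from \eqref{eq:last} and \eqref{eq:link}. Let $d<k$. If $j\in\sigma$, then $b^i_{j-1}=b^i_j$ by \eqref{eq:skip}. If $j\notin\sigma$, apply \eqref{eq:pass} to an order that begins with $(\sigma,j)$. By downward induction, $b^i_{j-1}$ is joined to $b^i_j$ by $(t-d-1)_{k-d-1}$ links. The register $r^i$ is the same for all $t-d$ choices of $j$, so these links can be concatenated, and the claim follows. In particular, if the second coordinate of $b^0_t$ is zero, then $b^0_0$ starts a chain of length $(t)_k$.

Conversely, take a chain of length $(t)_k$, and assign its links to the orders lexicographically. Each prefix then owns a consecutive part of the chain. For a prefix $\sigma$ with last element $i$, let $b^i_0$ be the start of its part. If $|\sigma|<k$, let $b^i_j$ be the point reached after the parts of all $(\sigma,j')$ with $j'\le j$ and $j'\notin\sigma$. If $|\sigma|=k$, choose $j^*\notin\sigma$. Let $b^i_j$ be the start of the link for $j<j^*$ and its end for $j\ge j^*$, and let $u$ solve \eqref{eq:link} for this link. With the true values of $o$, and with zero registers for omitted elements, this is a standard strategy that passes with error $0$.

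Now take the section of $(t+1)X$ in which $\lambda_0=\dots=\lambda_t=1$ and the second coordinate of $b^0_t$ is zero. By Proposition~\ref{prop:game}(b), Proposition~\ref{prop:game}(c) with $\eta=0$, and Lemma~\ref{lem:chain}, its projection onto $b^0_0$ is $\Pi_{\ell(t)_k}$. The theorem follows from \eqref{eq:goemans}.
\end{proof}

For the complete graph on $t+1$ vertices, Theorem~\ref{thm:small} matches Proposition~\ref{prop:upper} up to a constant factor as soon as $m$ is a large enough multiple of $t^2$. In that instance the disjunction of $T_i$ reads $\lambda_i\in\{0,1\}$. So the theorem also applies to the iterated lift-and-project closure \cite{BCC} of a mixed 0-1 program with $t$ binary variables.

Fawzi and Safey El Din \cite[Theorem~4]{FS} prove that a convex body with a semidefinite lift of size $r$ has at most $2^{r^2}$ vertices. Applying this to our polygons shows that semidefinite lifts of $X$ have size at least $\sqrt{mW_k/3}$ in Theorem~\ref{thm:general}, and at least $\sqrt{m(t)_k/5}$ in Theorem~\ref{thm:small}.

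\subsection{Approximate formulations}

The polygons $\Pi_L$ are easy to approximate, so one might suspect that factorial growth is only a matter of precision. To show that it is not, we use the following consequence of Theorems~1 and~5 of Braun et al.\ \cite{BFPS}.

\begin{lemma}[\cite{BFPS}]
\label{lem:bfps}
For $\zeta\in\{0,1\}^D$ let $C_\zeta:=2\operatorname{diag}(\zeta)-\zeta\zeta^\transp$. Suppose that a polyhedron $Y\subseteq\R^{D\times D}$ contains every $C_\zeta$, and that $\langle C,\omega\omega^\transp\rangle\le2$ for all $C\in Y$ and $\omega\in\{0,1\}^D$. Then $\xc(Y)=2^{\Omega(D)}$.
\end{lemma}

Indeed, the slack of $C_\zeta$ in the inequality for $\omega$ is $1+(1-\zeta^\transp\omega)^2$. This is a unique disjointness matrix shifted by a constant, so it has nonnegative rank $2^{\Omega(D)}$, and $\xc(Y)$ is at least this rank minus one.

\begin{theorem}
\label{thm:approx}
Let $\T$ be an irredundant feasible cover partition of $G$ with $t$ classes, where $t$ exceeds an absolute constant. There is a polytope $P\subseteq[-1,1]^{p+n}$, with $O(n+t^2\log^2t)$ inequalities and integer coefficients bounded by a polynomial in $t$, such that $\conv(P^\perp)$ is a nonempty face of $P$ and every polytope $X$ with
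\[
\hrel^{t-1}(P)\subseteq X\subseteq\rel^{t-1}(P)+[-t^{-7},t^{-7}]^{p+n}
\]
satisfies $\xc(X)=2^{\Omega(t\log t)}$.
\end{theorem}

\begin{proof}
Let $k=t-1$, and let $\gamma=2^\kappa$ be the largest power of two not exceeding $t/2$. Call $1,\dots,\gamma+1$ \emph{markers}, and put $J:=\{\gamma+2,\dots,t-1\}$ and $D:=\kappa|J|=\Theta(t\log t)$. Fix a bijection $\code:[\gamma]\to\{0,1\}^\kappa$.

The register $r^0$ is a matrix $C\in\R^{D\times D}$, and $r^i=o^i$ for $i\in[t]$. The vector $u$ consists of a matrix $\Phi\in\R^{D\times D}$ and a vector $\omega\in\R^D$ with blocks $\omega^i\in\R^\kappa$, $i\in J$. The test consists of \eqref{eq:order} and
\begin{gather}
\|\omega^i-\code(j)\|_\infty\le(1-o^i_j)+(1-o^{j+1}_i)+\sum_{l=1}^\gamma(1-o^{l+1}_l)\quad\forall i\in J,\ j\in[\gamma],\label{eq:decode}\\
\max\{0,\omega_l+\omega_{l'}-1\}\le\Phi_{ll'}\le\min\{\omega_l,\omega_{l'}\}\quad\forall l,l'\in[D],\label{eq:mcc}\\
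\langle C,\Phi\rangle\le1.\label{eq:obj}
\end{gather}
For large $t$ we may take $M=D^2+1$. The instance $P$ then has the stated size, and Proposition~\ref{prop:game}(a) describes its convex hull. Let $Y$ be the projection onto $C$ of the section of $(t+1)X$ in which $\lambda_0=\dots=\lambda_t=1$. We verify the hypotheses of Lemma~\ref{lem:bfps}.

First, for the true values of $o$, the right-hand side of \eqref{eq:decode} is a nonnegative integer. It is zero only if all markers occur in increasing order and $i$ lies between $j$ and $j+1$. For each $i$ this happens for at most one $j$. So for every order we can satisfy \eqref{eq:decode} and \eqref{eq:mcc} with a binary $\omega$ and $\Phi=\omega\omega^\transp$. For $C=C_\zeta$ we then have $\langle C,\Phi\rangle=1-(1-\zeta^\transp\omega)^2\le1$. The entries of $C_\zeta$ lie in $[-1,1]$, so Proposition~\ref{prop:game}(b) gives $C_\zeta\in Y$.

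Next, let $C\in Y$ and put $\theta:=(t+1)t^{-7}$. Take a point of $X$ that gives $C$, and a point of $\rel^{t-1}(P)$ within $t^{-7}$ of it in every coordinate. Scale the latter so that $\lambda_0=1$. It then has $\lambda_i\le(1+\theta)/(1-\theta)\le1+3\theta$. Its register $r^0=C'$ has entries in $[-1,1]$, each within $2\theta$ of the corresponding entry of $C$. By Proposition~\ref{prop:game}(c), a strategy with $r^0=C'$ passes with error $\varepsilon:=6M\theta=O(D^2t^{-6})$.

Fix $\bar\omega\in\{0,1\}^D$. Choose an order that omits $t$, lists the markers increasingly, and puts each $i\in J$ between the markers $j$ and $j+1$ for which $\code(j)=\bar\omega^i$. For this order, Lemma~\ref{lem:order} and \eqref{eq:decode} give
\[
\|\omega-\bar\omega\|_\infty\le\varepsilon+2\varepsilon(\gamma+2)=O(t\varepsilon).
\]
By \eqref{eq:mcc}, every entry of $\Phi-\bar\omega\bar\omega^\transp$ has absolute value $O(t\varepsilon)$. Hence \eqref{eq:obj} yields
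\[
\langle C,\bar\omega\bar\omega^\transp\rangle\le1+\varepsilon+O(D^2t\varepsilon)+2D^2\theta=1+O\Big(\frac{\log^4t}{t}\Big),
\]
which is at most $2$ for large $t$. Lemma~\ref{lem:bfps} gives $\xc(X)\ge\xc(Y)=2^{\Omega(t\log t)}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Two simplifications of the recursive vertex-cover-based formulation are always available. One can drop the disjunctions outside $\B(U)$, and one can replace a subproblem by its convex hull once enough rounds remain. For instances with sufficiently many constraints, we have shown that no further reformulation saves more than a constant factor in the worst case, for any graph, partition, and round $k<\tau$. These bounds concern the relaxations themselves. A stronger relaxation, such as the convex hull, can be much smaller.

We do not know whether $m_0$ in Theorem~\ref{thm:general} can be taken polynomial in $n$. For irredundant partitions, Theorem~\ref{thm:small} achieves this at the cost of a factor $O(2^k)$, and for complete graphs at the cost of a constant factor. Our instances also rely on the continuous variables $x$, and the case $p=0$ remains open.

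\end{document}
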